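\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Martingale Proof of Self-normalization\\ for Linear Spectral Density Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Weighted sums of periodogram ordinates estimate linear functionals of a spectral density. Dette and K\"uhnert showed that, for Gaussian linear processes, such a sum has a pivotal limit when it is self-normalized by its sequential version. This note gives a short proof of their theorem and of the functional limit theorem behind it. We approximate the sequential estimator uniformly by means of one explicit martingale with stationary increments. A single second-moment calculation then replaces the covariance, cumulant and tightness arguments of the original proof. The method also gives the pivotal limit for non-Gaussian innovations with a finite fourth moment and for weights of bounded variation.
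\end{abstract}

\section{Introduction}\label{Sec1}

Many second-order characteristics of a stationary time series with spectral density $f$, such as an autocovariance or the power in a frequency band, can be written as
\begin{align}\label{eq:Phi}
    \Phi=\int_{-\pi}^{\pi} w(\lambda)f(\lambda)\dd\lambda
\end{align}
with a known weight $w$. Their periodogram-based estimators are asymptotically normal under broad conditions \citep{BrockwellDavis1991,GiraitisKoul2013}, but the limiting variance is unknown. Self-normalization \citep{Lobato2001,Shao2010} removes this variance by dividing by a functional of the estimates from initial segments of the sample. \citet[Section~3]{Shao2010} applies the method to continuously integrated periodograms, by truncating their expansion in sample autocovariances and invoking a functional limit theorem from \citet{Shao2009}. \citet{KlueppelbergMikosch1996} also use finitely many sample autocovariances to obtain functional limit theorems for integrated periodograms. For Toeplitz quadratic functionals in continuous time, \citet{BaiEtAl2015} prove finite-dimensional convergence and tightness separately.

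\citet[Theorem~2.1]{DetteKuehnert2026} establish the self-normalized limit for the discrete estimator, in which the periodogram of every initial segment is summed over the Fourier frequencies of the full sample. On this grid the ordinates of a segment are correlated even for Gaussian white noise. Their proof, the only one we know of, first passes from the observations to the innovations. It then computes the limiting covariances with Fej\'er kernels, bounds higher cumulants with Dirichlet kernels, and obtains tightness by chaining and hypercontractivity.

This note proves the same theorem without the last three of these steps. After the passage to the innovations, the centered and rescaled estimator is exactly a martingale in the length of the segment. We compare it with a martingale that has stationary increments and does not depend on the sample size. Doob's inequality bounds the uniform distance between the two by a sum of squared differences of Fourier coefficients, which is negligible by Parseval's identity. The only central limit theorem we use is the classical invariance principle for stationary martingale differences.

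The ingredients have a long history. The passage to the innovations is Bartlett's approximation \citep[Section~10.3]{BrockwellDavis1991}. Our treatment of it is a shortened, time-domain form of Step~1 of \citet{DetteKuehnert2026}, from whom we take the counting of boundary terms and the use of a high moment to control the maximum. For the full sample, the quadratic form in the innovations and the evaluation of its Euclidean norm appear in \citet[Lemma~2.2]{GiraitisKoul2013}. The martingale structure of quadratic forms is standard \citep[e.g.,][]{deJong1987}. Approximation by a martingale with stationary increments goes back to \citet{Gordin1969}; see \citet{PhillipsSolo1992} and \citet{WuShao2007} for martingale approximations of second-order statistics. Our contribution is the direct comparison of the two martingales, which handles all segments at once and needs no truncation.

Section~\ref{Sec2} states the results, and Section~\ref{Sec3} compares the argument with the earlier ones. Section~\ref{Sec4} contains the proofs. Appendix~\ref{Sec5} supplies an elementary lemma on Riemann sums and the statement of the invariance principle.

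\section{Results}\label{Sec2}

Let $X_1,\dots,X_N$ be observations of
\begin{align}\label{eq:X}
    X_k=\sum_{u\in\Z}\psi_u\varepsilon_{k-u},
    \qquad
    \sum_{u\in\Z}|u|^\alpha|\psi_u|<\infty,
\end{align}
where the $\psi_u$ are real and not all zero, and the $\varepsilon_k$ are i.i.d.\ with mean zero and variance one. The exponent $\alpha$ is specified below. The spectral density is
\[
    f(\lambda)=\frac{1}{2\pi}\bigg|\sum_{u\in\Z}\psi_u\e^{-\imag u\lambda}\bigg|^2 .
\]
With $\lambda_j=2\pi j/N$ and $s\in\mathbb D\coloneqq[1/2,1]$, the sequential estimator of $\Phi$ is
\begin{align}\label{eq:PhiN}
    \Phi_N(s)\coloneqq\frac{4\pi}{N}\sum_{j=1}^{\lfloor N/2\rfloor}w(\lambda_j)I_N^s(\lambda_j),
    \qquad
    I_N^s(\lambda)\coloneqq\frac{1}{2\pi sN}\bigg|\sum_{k=1}^{\lfloor sN\rfloor}X_k\e^{-\imag k\lambda}\bigg|^2 .
\end{align}
We write $\mathbb B$ for a standard Brownian motion and $\ell^\infty(\mathbb D)$ for the bounded functions on $\mathbb D$ with the supremum norm. A ratio with vanishing denominator is read as zero.

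\subsection{Gaussian case}\label{Sec21}

The following statement comprises Theorem~2.1 of \citet{DetteKuehnert2026} and the process convergence in their Remark~2.1.

\begin{theorem}\label{Thm1}
Suppose that the innovations are Gaussian and that \eqref{eq:X} holds for some $\alpha\in(1/2,1]$. Suppose that $w\colon[-\pi,\pi]\to\R$ is even, satisfies a H\"older condition with exponent $\beta\in(1/2,1]$, and vanishes only on a Lebesgue null set. Then $\tau^2\coloneqq4\pi\int_{-\pi}^{\pi}w^2(\lambda)f^2(\lambda)\dd\lambda$ is positive and, as $N\to\infty$,
\begin{align}\label{eq:FCLT}
    \Big\{\sqrt N\big(\Phi_N(s)-\Phi\big)\Big\}_{s\in\mathbb D}
    \stackrel{d}{\longrightarrow}
    \Big\{\frac{\tau}{s}\,\mathbb B(s)\Big\}_{s\in\mathbb D}
    \qquad\text{in }\ell^\infty(\mathbb D).
\end{align}
Moreover,
\begin{align}\label{eq:SN}
    \frac{\Phi_N(1)-\Phi}{\big(\int_{\mathbb D}(\Phi_N(s)-\Phi_N(1))^2\dd s\big)^{1/2}}
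    \stackrel{d}{\longrightarrow}
    \frac{\mathbb B(1)}{\big(\int_{\mathbb D}s^{-2}(\mathbb B(s)-s\mathbb B(1))^2\dd s\big)^{1/2}}\,,
\end{align}
and the limiting denominator is positive with probability one.
\end{theorem}

\begin{remark}
The proof identifies the source of the Brownian motion. Put
\begin{align}\label{eq:S}
    b_h\coloneqq\int_{-\pi}^{\pi}w(\lambda)f(\lambda)\cos(h\lambda)\dd\lambda,
    \qquad
    S_m\coloneqq\sum_{k=1}^m\bigg(b_0(\varepsilon_k^2-1)+2\varepsilon_k\sum_{h=1}^\infty b_h\varepsilon_{k-h}\bigg).
\end{align}
Then $(S_m)$ is a martingale with stationary increments of variance $\tau^2$. We show that
\begin{align}\label{eq:R}
    R_N(s)\coloneqq\sqrt N\big(\Phi_N(s)-\Phi\big)-\frac{S_{\lfloor sN\rfloor}}{s\sqrt N}
\end{align}
satisfies $\Exp\sup_{s\in\mathbb D}R_N^2(s)\to0$.
\end{remark}

\subsection{Non-Gaussian case}\label{Sec22}

As in \citet{Shao2010}, the self-normalized limit requires the remainder to be small only in mean square. Minor changes to the proof therefore give the following extension, which includes indicators of symmetric frequency bands.

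\begin{proposition}\label{Prop1}
Suppose that $1<\mu_4\coloneqq\Exp\varepsilon_0^4<\infty$ and that \eqref{eq:X} holds with $\alpha=1/2$. Let $w$ be even, and either H\"older continuous with exponent $\beta\in(1/2,1]$ or of bounded variation. If $\int_{-\pi}^{\pi}w^2(\lambda)f^2(\lambda)\dd\lambda>0$, then \eqref{eq:SN} holds.
\end{proposition}

\section{Discussion}\label{Sec3}

The main saving is Step~2 below, which together with the invariance principle replaces Steps~3--5 in Section~4.1 of \citet{DetteKuehnert2026} and their three kernel lemmas. Doob's inequality reduces the approximation on all segments to a variance at $s=1$. There the sample length matches the frequency grid and the usual orthogonality relations are available, so the correlations between sequential periodogram ordinates never have to be computed. Step~1 is also shorter than its counterpart, because every term in the remainder has the same form and one estimate covers them all.

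One could instead start from the results of \citet{Shao2010} or \citet{KlueppelbergMikosch1996} on integrated periodograms. That route involves a truncation of the lags, a functional limit theorem for the retained autocovariances, a bound on the discarded ones, and a comparison of the sum \eqref{eq:PhiN} with an integral. Here all lags and the discretization of the stochastic term are handled by the single calculation \eqref{eq:Doob}.

Our argument concerns linear functionals of $f$. The separate propositions of \citet{DetteKuehnert2026} on the integrated squared spectral density involve forms of degree four and are not treated here.

\section{Proofs}\label{Sec4}

Let $N\geq2$. We write $\|\cdot\|_p$ for the norm of $L^p(\Prob)$ and put $w_f\coloneqq wf$. The constant implied by $\lesssim$ may depend on $w$, $(\psi_u)$, $p$ and the law of $\varepsilon_0$, but not on $N$, $m$ or $s$. For $h\in\Z$, define
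\[
    a_h\coloneqq\frac2N\sum_{j=1}^{\lfloor N/2\rfloor}w(\lambda_j)\cos(h\lambda_j),
    \qquad
    c_h\coloneqq\frac{4\pi}N\sum_{j=1}^{\lfloor N/2\rfloor}w_f(\lambda_j)\cos(h\lambda_j).
\]
Both sequences depend on $N$, and both are even and $N$-periodic in $h$. Taking real parts in $\sum_{u,v}\psi_u\psi_v\e^{\imag(h+u-v)\lambda}=2\pi f(\lambda)\e^{\imag h\lambda}$ shows that
\begin{align}\label{eq:conv}
    c_h=\sum_{u,v\in\Z}\psi_u\psi_v\,a_{h+u-v}.
\end{align}
For $1\leq m\leq N$, let
\[
    Q_m\coloneqq\sum_{k,l=1}^m a_{k-l}X_kX_l,
    \qquad
    \widetilde Q_m\coloneqq\sum_{k,l=1}^m c_{k-l}\varepsilon_k\varepsilon_l .
\]
The decay of the $\psi_u$ enters through
\begin{align}\label{eq:rho}
    \rho_N\coloneqq\sum_{u\in\Z}\min(|u|,N)|\psi_u|
    \leq N^{1-\alpha}\sum_{u\in\Z}|u|^\alpha|\psi_u| .
\end{align}

\subsection{Proof of Theorem \ref{Thm1}}\label{Sec41}

Expanding the squared modulus in \eqref{eq:PhiN} gives $sN\Phi_N(s)=Q_m$ with $m=\lfloor sN\rfloor$. The remainder \eqref{eq:R} therefore satisfies
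\begin{align}\label{eq:dec}
    s\sqrt N\,R_N(s)
    =\big(Q_m-\widetilde Q_m\big)+\big(\widetilde Q_m-mc_0-S_m\big)+\big(mc_0-sN\Phi\big).
\end{align}
The last term is at most $N|c_0-\Phi|+|\Phi|$ in absolute value, which is $o(\sqrt N)$ by Lemma~\ref{Lem1}(c) and \eqref{eq:rho}. Steps~1 and~2 bound the other two terms, and Step~3 passes to the limit.

\paragraph{Step 1.} We show that
\begin{align}\label{eq:step1}
    \Big\|\max_{m\leq N}|Q_m-\widetilde Q_m|\Big\|_2=o(\sqrt N).
\end{align}
Let $J=\{1,\dots,m\}$, and for finite $A\subset\Z^2$ put $T_{uv}(A)\coloneqq\sum_{(k,l)\in A}a_{k-l+u-v}\,\varepsilon_k\varepsilon_l$. Inserting \eqref{eq:X} into $Q_m$ and \eqref{eq:conv} into $\widetilde Q_m$ yields
\[
    Q_m-\widetilde Q_m
    =\sum_{u,v\in\Z}\psi_u\psi_v\Big[T_{uv}\big((J-u)\times(J-v)\big)-T_{uv}(J\times J)\Big],
\]
where the series converges absolutely almost surely because $\sum_u|\psi_u|<\infty$.

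Move the square $(J-u)\times(J-v)$ first to $J\times(J-v)$ and then to $J\times J$. The first move adds or deletes at most $2\min(|u|,N)$ rows, and the second at most $2\min(|v|,N)$ columns. Each row or column contributes a term $\pm\varepsilon_rZ$, where $Z$ is a linear combination of $m$ distinct innovations whose coefficients are $m\leq N$ consecutive terms of $(a_h)$. By periodicity and Lemma~\ref{Lem1}(a), the centered Gaussian variable $Z$ has variance at most $2\sup w^2$. Hence $\|\varepsilon_rZ\|_p\leq\|\varepsilon_r\|_{2p}\|Z\|_{2p}\lesssim1$ for every fixed $p\geq2$, and the triangle inequality gives
\begin{align}\label{eq:rows}
    \|Q_m-\widetilde Q_m\|_p
    \lesssim\sum_{u,v\in\Z}|\psi_u\psi_v|\big(\min(|u|,N)+\min(|v|,N)\big)
    \lesssim\rho_N .
\end{align}
Bounding the maximum of the $p$th powers by their sum, we obtain
\[
    \Big\|\max_{m\leq N}|Q_m-\widetilde Q_m|\Big\|_p\lesssim N^{1/p}\rho_N=O\big(N^{1/p+1-\alpha}\big).
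\]
Any $p$ with $1/p<\alpha-1/2$ now gives \eqref{eq:step1}.

\paragraph{Step 2.} We show that
\begin{align}\label{eq:step2}
    \Big\|\max_{m\leq N}|\widetilde Q_m-mc_0-S_m|\Big\|_2=o(\sqrt N).
\end{align}
For an even real sequence $x\in\ell^2(\Z)$, define
\[
    \xi_k(x)\coloneqq x_0(\varepsilon_k^2-1)+2\varepsilon_k\sum_{h=1}^\infty x_h\varepsilon_{k-h}.
\]
The series converges almost surely and in $L^2$, and its sum is centered and independent of $\varepsilon_k$. Thus
\begin{align}\label{eq:iso}
    \Exp\big(\xi_k(x)\mid\varepsilon_{k-1},\varepsilon_{k-2},\dots\big)=0,
    \qquad
    \Exp\,\xi_k(x)^2=2x_0^2+4\sum_{h=1}^\infty x_h^2=2\sum_{h\in\Z}x_h^2 .
\end{align}
The sequence $b=(b_h)$ belongs to $\ell^2(\Z)$ by Lemma~\ref{Lem1}(b). Let $c^{(k)}$ be the sequence that equals $c_h$ for $|h|<k$ and zero otherwise. Grouping the terms of $\widetilde Q_m$ by their larger index gives $\widetilde Q_m-mc_0=\sum_{k=1}^m\xi_k(c^{(k)})$. Consequently,
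\[
    \widetilde Q_m-mc_0-S_m=\sum_{k=1}^m\xi_k\big(c^{(k)}-b\big),\qquad 1\leq m\leq N,
\]
is a martingale. The proportion of $k\in\{1,\dots,N\}$ with $|h|<k$ is $\theta_h\coloneqq\max(1-|h|/N,0)$. Doob's $L^2$ inequality and \eqref{eq:iso} therefore give
\begin{align}
    \frac1N\,\Exp\max_{m\leq N}\big(\widetilde Q_m-mc_0-S_m\big)^2
    &\leq\frac8N\sum_{k=1}^N\sum_{h\in\Z}\big(c_h^{(k)}-b_h\big)^2\notag\\
    &=8\bigg(\sum_{h\in\Z}\theta_hc_h^2-2\sum_{h\in\Z}\theta_hc_hb_h+\sum_{h\in\Z}b_h^2\bigg).\label{eq:Doob}
\end{align}
For $0\leq h<N$ we have $c_{h-N}=c_h$ and $\theta_{h-N}+\theta_h=1$. So the first sum in the parentheses equals $\sum_{h=0}^{N-1}c_h^2$, which tends to $\sum_hb_h^2$ by Lemma~\ref{Lem1}(b). Since $\theta_h^2\leq\theta_h$, the sequences $(\theta_hc_h)_{h\in\Z}$ are then bounded in $\ell^2(\Z)$ uniformly in $N$. By the same lemma they converge to $b$ in each coordinate, and hence weakly. Thus the second sum also tends to $\sum_hb_h^2$. The right-hand side of \eqref{eq:Doob} tends to zero, which proves \eqref{eq:step2}.

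\paragraph{Step 3.} By \eqref{eq:dec}, \eqref{eq:step1}, \eqref{eq:step2} and $s\geq1/2$, we have $\Exp\sup_{s\in\mathbb D}R_N^2(s)\to0$. The increments $\xi_k(b)$ of $(S_m)$ are a fixed measurable function of the shifts of an i.i.d.\ sequence, so they are stationary and ergodic. By \eqref{eq:iso} and Lemma~\ref{Lem1}(b), they are martingale differences with variance $2\sum_hb_h^2=\tau^2$. This variance is positive because $w\neq0$ almost everywhere and $\int_{-\pi}^\pi f(\lambda)\dd\lambda=\sum_u\psi_u^2>0$. Theorem~\ref{ThmB} and \eqref{eq:R} now give \eqref{eq:FCLT}.

The two sides of \eqref{eq:SN} are the images of the two sides of \eqref{eq:FCLT} under the scale-invariant map
\[
    x\mapsto x(1)\Big/\Big(\int_{\mathbb D}\big(x(s)-x(1)\big)^2\dd s\Big)^{1/2}.
\]
On bounded measurable functions, this map is continuous in the supremum norm wherever its denominator is positive. By continuity of Brownian paths, the limiting denominator can vanish only if $2\mathbb B(1/2)=\mathbb B(1)$, which has probability zero. The continuous mapping theorem yields \eqref{eq:SN}. \hfill\qed

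\subsection{Proof of Proposition \ref{Prop1}}\label{Sec42}

We bound the three terms of \eqref{eq:dec} again. Since $N^{-1/2}\min(|u|,N)$ is at most $|u|^{1/2}$ and tends to zero for each $u$, dominated convergence gives $\rho_N=o(\sqrt N)$. By Lemma~\ref{Lem1}(c), the last term of \eqref{eq:dec} is still $o(\sqrt N)$ uniformly in $s$.

For a finite linear combination $Z=\sum_lx_l\varepsilon_l$,
\[
    \Exp Z^4=3\Big(\sum_lx_l^2\Big)^2+(\mu_4-3)\sum_lx_l^4\leq\max(3,\mu_4)\big(\Exp Z^2\big)^2 .
\]
Hence \eqref{eq:rows} holds with $p=2$, and $\max_{m\leq N}\|Q_m-\widetilde Q_m\|_2=o(\sqrt N)$.

The variance in \eqref{eq:iso} becomes $(\mu_4-1)x_0^2+4\sum_{h\geq1}x_h^2$, which lies between two fixed positive multiples of $\sum_hx_h^2$. So \eqref{eq:Doob} holds with another constant in place of $8$, and \eqref{eq:step2} follows. For the same reason $\Exp\,\xi_1(b)^2>0$, and Theorem~\ref{ThmB} applies to $(S_m)$.

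Together, these bounds give $\sup_{s\in\mathbb D}\Exp R_N^2(s)\to0$, so that $R_N(1)$ and $\int_{\mathbb D}R_N^2(s)\dd s$ tend to zero in probability. Multiply the numerator and the denominator on the left of \eqref{eq:SN} by $\sqrt N$. By the triangle inequality in $L^2(\mathbb D)$, each changes by $o_{\Prob}(1)$ if $\sqrt N(\Phi_N(s)-\Phi)$ is replaced by $S_{\lfloor sN\rfloor}/(s\sqrt N)$. The continuous mapping argument of Step~3 and Slutsky's lemma complete the proof. \hfill\qed

\appendix

\section{Auxiliary Results}\label{Sec5}

The first result contains the properties of the coefficients $a_h$, $b_h$ and $c_h$ used above.

\begin{lemma}\label{Lem1}
Let $\sum_u|\psi_u|<\infty$. Let $w$ be even, and either H\"older continuous with exponent $\beta\in(0,1]$ or of bounded variation. In the latter case put $\beta=1$. Then
\begin{enumerate}
    \item[\textnormal{(a)}] $\sum_{h=0}^{N-1}a_h^2\leq2\sup w^2$;
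    \item[\textnormal{(b)}] $c_h\to b_h$ for each fixed $h$, and $\sum_{h=0}^{N-1}c_h^2\to2\pi\int_{-\pi}^{\pi}w_f^2(\lambda)\dd\lambda=\sum_{h\in\Z}b_h^2$;
    \item[\textnormal{(c)}] $N|c_0-\Phi|\lesssim N^{1-\beta}+\rho_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $(\cos(h\lambda_j))_{h=0}^{N-1}$, $1\leq j\leq\lfloor N/2\rfloor$, are orthogonal. Their squared length is $N/2$ if $j<N/2$, and $N$ if $j=N/2$. This gives (a), as well as
\[
    \sum_{h=0}^{N-1}c_h^2=\frac{8\pi^2}{N}\sum_{j=1}^{\lfloor N/2\rfloor}w_f^2(\lambda_j)+O(N^{-1}).
\]
Since $w_f$ is even and Riemann integrable, both limits in (b) are limits of Riemann sums on $[0,\pi]$. The equality in (b) is Parseval's identity.

For (c), let $\osc_j$ denote the oscillation of a function on $[\lambda_{j-1},\lambda_j]$, $1\leq j\leq\lfloor N/2\rfloor$. These intervals cover $[0,\pi]$ except for a piece of length at most $\pi/N$. As $w$ and $f$ are bounded,
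\[
    N|c_0-\Phi|\leq2\pi\sup|w_f|+4\pi\sum_j\osc_j(w_f)\lesssim1+\sum_j\osc_j(w)+\sum_j\osc_j(f).
\]
The first sum on the right is $O(N^{1-\beta})$ by assumption. If $|\lambda-\lambda'|\leq2\pi/N$, then $|\e^{-\imag u\lambda}-\e^{-\imag u\lambda'}|\leq2\pi\min(|u|,N)/N$. Hence $\osc_j(f)\lesssim\rho_N/N$, and (c) follows.
\end{proof}

The second result is the invariance principle for stationary martingale differences.

\begin{theorem}[{\citealp[Theorem~23.1]{Billingsley1968}}]\label{ThmB}
Let $(\xi_k)_{k\geq1}$ be stationary and ergodic, with $\Exp(\xi_k\mid\xi_1,\dots,\xi_{k-1})=0$ and $0<\sigma^2\coloneqq\Exp\xi_1^2<\infty$. Then
\[
    \bigg\{\frac{1}{\sqrt N}\sum_{k=1}^{\lfloor sN\rfloor}\xi_k\bigg\}_{s\in[0,1]}
    \stackrel{d}{\longrightarrow}
    \big\{\sigma\mathbb B(s)\big\}_{s\in[0,1]}
\]
in the Skorokhod space $D[0,1]$.
\end{theorem}

Because the limit has continuous paths, the convergence also holds in $\ell^\infty([0,1])$, which is the form used in Step~3.

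\end{document}
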